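\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{On-Policy Accuracy Suffices for the Global Optimality\\ of Neural Proximal Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal policy optimization (PPO) fits its actor and critic on data from the current policy. Its global convergence guarantees multiply the resulting errors by density ratios between the optimal policy and every iterate, and these ratios can be infinite. We prove that they can be removed without changing the algorithm. On every Markov decision process with action set $\cA$ and discount factor $\gamma\ge0.8$, PPO with on-policy root mean squared critic error $\epsilon$, stopped at a suitable time, has a last iterate whose optimality gap is at most
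\[
\epsilon^{\,2\log(1/\gamma)/\log(|\cA|/\gamma)},
\]
up to factors polynomial in $1/(1-\gamma)$, $\log|\cA|$, and $\log(1/\epsilon)$. No algorithm that learns through such critics has a better exponent. The analysis also allows errors in the actor. As a result, on tasks that restart, the neural PPO of Liu, Cai, Yang, and Wang keeps its $1/\sqrt K$ rate up to logarithms with no density ratio assumption, using a width and a sample size polynomial in $K$. The proof shows that PPO covers an optimal trajectory about as well as the uniform policy does, for as long as following that trajectory remains useful.
\end{abstract}

\section{Introduction}
Proximal policy optimization (PPO) \citep{schulman2017} trains its networks on the states and actions generated by the current policy. Training therefore certifies only that the errors are small on average under that policy. Optimality, however, depends on the states and actions that an optimal policy would visit. \citet{liu2019} connect the two in their proof that PPO with overparametrized networks converges globally. They transfer each error to the distribution of the optimal policy by the Cauchy--Schwarz inequality, at the price of the $L^2$-norms of several density ratios at every iteration. These ratios depend on the iterates, so they cannot be checked in advance. They can also be infinite from the start. On an infinite chain where one action advances and the others end the episode, the uniform policy reaches depth $n$ with probability $|\cA|^{-n}$, and the discounted ratio has infinite norm as soon as $\gamma|\cA|\ge1$.

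We ask what is left of the guarantee when the ratios are deleted. (i) Does on-policy accuracy alone force PPO to approach the optimal value on every Markov decision process? (ii) If so, how does the optimality gap depend on the accuracy? (iii) Could another algorithm do better with the same information? The difficulty in (i) is a feedback loop. Errors are unconstrained where the policy seldom goes. They can spoil the policy there, which lowers the value of going there, which in turn enlarges the region where errors are unconstrained.

\vskip4pt
\noindent{\bf Contribution.} We answer the three questions. Let
\begin{equation}\label{eq:pstar}
p^*=\log|\cA|/\log(1/\gamma),
\end{equation}
and suppose for this summary that $p^*\ge3$, which holds whenever $\gamma\ge0.8$. For (i) and (ii), Theorem \ref{thm:main} shows that an on-policy error $\epsilon$ leads to an optimality gap of order $\epsilon^{2/(1+p^*)}$, up to logarithms. The bound holds for the last iterate on an arbitrary state space, and it requires no mixing condition, exploration bonus, or forced exploration. Corollary \ref{cor:neural} applies it to the unmodified algorithm of \citet{liu2019}. For (iii), Theorem \ref{thm:lower} shows that the exponent is optimal among all algorithms that learn through on-policy critics. Thus the accuracy needed for a constant gap is exponentially small in the horizon, for PPO and for every such algorithm. Proposition \ref{prop:collapse} shows that PPO must also be stopped in time.

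The proof has two ingredients. The first is a moment inequality for the probability that an iterate imitates an optimal trajectory. With exact updates, the moment of order $-1/p^*$ stays essentially at its value under the uniform policy. The second breaks the feedback loop. We attach a deadline to each point of the optimal trajectory, after which the analysis no longer follows the trajectory beyond that point. Before the deadlines the moment inequality survives the errors. At a deadline, either the current policy is already nearly optimal there or the point contributes little to the total reward.

\vskip4pt
\noindent{\bf More Related Work.} Density ratios have long been part of the analysis of approximate dynamic programming \citep{kakade2002,munos2008}. Analyses of natural policy gradient and policy mirror descent with function approximation assume such ratios, or assume directly that the errors are small under the optimal policy \citep{agarwal2021,yuan2023,alfano2023}. This remains so in recent work on neural critics \citep{huang2026b}. Exploration bonuses give bounds polynomial in the horizon, but they change the algorithm and require structure such as linear transitions \citep{cai2020,agarwal2020}.

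The closest earlier results show that KL-regularized updates retain some exploration by themselves. \citet{hu2022} prove that actor-critic on linear Markov decision processes with finitely many states stays in a KL ball around an optimal policy, and use this in place of uniform mixing. \citet{li2023} prove that tabular policy mirror descent needs no explicit exploration over actions when the states mix. \citet{huang2026a} study when PPO-type updates preserve coverage in post-training. Using the KL potential as a source of coverage is the idea of this line of work. To our knowledge, it has not produced a bound in terms of average on-policy error that is uniform over Markov decision processes, nor the optimal exponent of such a bound.

Several of our tools are classical. The error-free case of Lemma \ref{lem:regret} is the argument of \citet{evendar2009} and \citet{agarwal2021}. Lemma \ref{lem:moment} is a discounted, discrete-time form of the lemma of \citet{khasminskii1959}. Truncating the comparison policy where data run out goes back to \citet{kearns2002}. The lower bound uses the familiar combination lock, as in \citet{du2020}, and the exponential cost of uniform exploration appears in \citet{kearns1999}.

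\section{Background}
\noindent{\bf Markov Decision Process.}
Let $\cS$ be a Borel state space, $\cA$ a finite action set with $|\cA|\ge2$, $\cP$ the transition kernel, $r:\cS\times\cA\to[0,1]$ the reward, and $\rho$ the initial distribution. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. Values are normalized to lie in $[0,1]$, so that
\[
Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma\,\EE_{s'\sim\cP(\cdot|s,a)}[V^\pi(s')],\qquad V^\pi(s)=\la\pi(\cdot|s),Q^\pi(s,\cdot)\ra,
\]
where $\la\cdot,\cdot\ra$ sums over $\cA$. The objective is $J(\pi)=\EE_\rho[V^\pi]$. We fix a deterministic policy $\pi^*$ that is optimal at every state, with action $a^*(s)$ and value $V^*$. The state transition kernels under $\pi$ and $\pi^*$ are $\cP_\pi$ and $\cP^*$.

\vskip4pt
\noindent{\bf On-Policy Distributions.}
Let $\nu_\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\rho\cP_\pi^n$, which is the stationary distribution of the chain that restarts from $\rho$ with probability $1-\gamma$ at each step. Let $\sigma_\pi=\nu_\pi\pi$ be the corresponding state-action distribution. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

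\citet{liu2019} sample from the stationary distribution $\bar\nu_\pi$ of $\cP_\pi$ itself. We say that the task \emph{restarts at rate $\lambda>0$} if $\bar\nu_\pi\ge\lambda\rho$ for every $\pi$. This holds, for instance, if each step ends the episode with probability at least $\lambda$. In that case
\begin{equation}\label{eq:dom}
\bar\nu_\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\bar\nu_\pi\cP_\pi^n\ge\lambda\nu_\pi,
\end{equation}
so accuracy under $\bar\nu_\pi$ implies accuracy under $\nu_\pi$. This condition does not involve $\pi^*$. Some link between the data and $\rho$ is necessary, since stationary samples carry no information about a transient initial state.

\section{Neural PPO}\label{sec:alg}
We recall the algorithm of \citet{liu2019}. It runs for $K$ iterations with a constant KL penalty $1/\eta$, for which they choose $\eta=1/(\beta\sqrt K)$. We assume throughout that $0<\eta\le(1-\gamma)/2$, and abbreviate $\nu_{\pi_k}$ and $\sigma_{\pi_k}$ to $\nu_k$ and $\sigma_k$.

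\vskip4pt
\noindent{\bf Policy Improvement.}
Maximizing $\la\pi,Q^{\pi_k}\ra-\eta^{-1}{\rm KL}(\pi\|\pi_k)$ at each state gives the exact update
\begin{equation}\label{eq:exact}
\tilde\pi_{k+1}\propto\pi_k\exp\{\eta Q^{\pi_k}\}.
\end{equation}
The algorithm represents its iterates as $\pi_k\propto\exp\{\eta kf_k\}$, so that $\pi_0$ is uniform. Given a critic $\hat Q_k$, it fits the next actor $f_{k+1}$ by regression, using on-policy states and uniform actions. The residual is
\[
\xi_k=f_{k+1}-(kf_k+\hat Q_k)/(k+1).
\]

\noindent{\bf Policy Evaluation.}
The critic is fitted by temporal-difference learning on on-policy states and actions. Its residual is $\xi_k'=\hat Q_k-Q^{\pi_k}$.

\vskip4pt
\noindent{\bf Neural Network Parametrization.}
Pairs $x=(s,a)$ lie in the Euclidean unit ball. Both functions are networks $u_\alpha(x)=m^{-1/2}\sum_{i\le m}b_i\max\{\alpha_i^\top x,0\}$ with fixed random signs $b_i$. Each is trained for $T$ steps from a common Gaussian initialization $\alpha(0)$, with projection onto the ball $\|\alpha-\alpha(0)\|_2\le R$. \citet{liu2019} make two assumptions.
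\begin{itemize}
\item[(A1)] Every $Q^\pi$ equals $u_{\alpha(0)}+(\alpha-\alpha(0))^\top\nabla_\alpha u_{\alpha(0)}$ for some $\alpha$ in this ball.
\item[(A2)] There is a constant $c$ such that $\bar\nu_\pi\pi$ gives mass at most $cw/\|v\|_2$ to $\{x:|v^\top x|\le w\}$, for all $\pi$, $v\ne0$, and $w>0$.
\end{itemize}
Their theorems on the policy improvement error and the policy evaluation error (their Section 4.1) state that, under (A1) and (A2) and for $T\ge64H^2$,
\begin{equation}\label{eq:liu}
\EE\bigl[\|\xi_k\|^2_{\bar\nu_{\pi_k}\pi_0}\bigr]^{1/2}+\EE\bigl[\|\xi_k'\|^2_{\bar\nu_{\pi_k}\pi_k}\bigr]^{1/2}=\cO\bigl(RT^{-1/4}+R^{5/4}m^{-1/8}+R^{3/2}m^{-1/4}\bigr).
\end{equation}
Here $\EE$ averages over the randomness of the algorithm. Only Corollary \ref{cor:neural} uses the networks or \eqref{eq:liu}.

\section{Main Results}
We first combine the two residuals into one on-policy quantity, and then bound the optimality gap in terms of that quantity alone.

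\subsection{Errors of Policy Improvement and Policy Evaluation}
\begin{definition}[Update Error]
Let $\pi_0,\dots,\pi_K$ be any policies that give every action positive probability. With $\tilde\pi_{k+1}$ as in \eqref{eq:exact}, set
\[
z_k(s,a)=\frac1\eta\Bigl(\log\frac{\tilde\pi_{k+1}(a|s)}{\pi_{k+1}(a|s)}\Bigr)_+,\qquad\zeta_k=\|z_k\|_{\sigma_k}.
\]
\end{definition}

\begin{lemma}[Actor and Critic Errors]\label{lem:errors}
For the iterates of Section \ref{sec:alg}, if $\eta|\xi'_k|\le1$ everywhere, then
\[
\zeta_k\le3\|\xi_k'\|_{\sigma_k}+2(k+1)\sqrt{|\cA|}\,\|\xi_k\|_{\nu_k\pi_0}.
\]
\end{lemma}
\begin{proof}The proof is in Appendix \ref{app:errors}.\end{proof}

\subsection{Error Propagation}
The exact update improves the value at every state. The next lemma bounds the value that an inexact update gives up, again under the on-policy distribution.

\begin{lemma}[Value Loss]\label{lem:value}
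We have $V^{\tilde\pi_{k+1}}\ge\la\tilde\pi_{k+1},Q^{\pi_k}\ra\ge V^{\pi_k}$ at every state. The function $y_k=(V^{\tilde\pi_{k+1}}-V^{\pi_{k+1}})_+$ satisfies $\|y_k\|_{\nu_k}\le5H\eta\zeta_k$.
\end{lemma}
\begin{proof}The proof is in Appendix \ref{app:errors}.\end{proof}

\subsection{Global Convergence without Density Ratios}
\begin{theorem}[Global Optimality from On-Policy Accuracy]\label{thm:main}
Let $p\ge3$ satisfy $\pi_0(a^*(s)|s)\ge e^\eta\gamma^p$ for all $s$. Let $\pi_1,\dots,\pi_K$ be possibly random policies with $\EE[\zeta_k]\le\zeta$ for all $k<K$, where $\zeta\in(0,1)$. Then
\[
J(\pi^*)-\EE[J(\pi_K)]\le\frac{2p}{\eta K}+20H^{3/2}\eta K\zeta+Cp^2H^4\log^4(eK/\zeta)\cdot\zeta^{2/(1+p)},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}The proof is in Section \ref{sec:sketch}.\end{proof}

For the uniform initial policy one may take $p=\max\{3,\,p^*+\eta/\log(1/\gamma)\}$, and a better initial policy allows a smaller $p$. The first term is the usual rate of exact PPO. The second accounts for slow erosion of the policy during a long run. The third is the price of not exploring, and it dominates the others whenever $\zeta^{-2/(1+p)}\le\eta K\le\zeta^{-1+2/(1+p)}$. The choice $\eta K=\zeta^{-1/2}$ always lies in this range.

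\begin{corollary}[Neural PPO]\label{cor:neural}
Suppose that (A1) and (A2) hold with $R\ge1$ and that the task restarts at rate $\lambda$. Let $p=\max\{3,p^*+1\}$, fix $\beta>0$, and run neural PPO with $\eta=1/(\beta\sqrt K)$ and
\[
T\ge R^4(|\cA|/\lambda)^2K^{p+5},\qquad m\ge R^{10}(|\cA|/\lambda)^4K^{2p+10}.
\]
Then $J(\pi^*)-\EE[J(\pi_K)]=\cO(K^{-1/2}\log^4K)$ as $K\to\infty$. The implied constant depends only on $\beta$, $\gamma$, $|\cA|$, and the constant in \eqref{eq:liu}.
\end{corollary}
\begin{proof}The proof is in Appendix \ref{app:cor}.\end{proof}

In the corresponding result of \citet{liu2019}, $T$ and $m$ must exceed powers of the density ratios, and the conclusion concerns the best iterate, evaluated under $\bar\nu_{\pi^*}$. Here $T$ and $m$ can be computed before the run, and the conclusion concerns the last iterate, evaluated under $\rho$. When the ratios happen to be small, their bound can require far fewer samples. We do not claim that the powers of $K$ above are optimal. The dependence on the critic error, however, is optimal.

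\subsection{Optimality of the Exponent}
An \emph{$\epsilon$-accurate critic} answers a policy $\pi$ with some $\hat Q:\cS\times\cA\to[0,1]$ such that $\|\hat Q-Q^\pi\|_{\sigma_\pi}\le\epsilon$. Consider any randomized algorithm that knows everything except $\cP$, submits $K$ adaptively chosen policies to the critic, and outputs a policy $\hat\pi$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\gamma$, $\cA$, $\epsilon\in(0,1)$, and $K$. For every such algorithm there are a finite Markov decision process and an $\epsilon$-accurate critic for which
\[
J(\pi^*)-\EE[J(\hat\pi)]\ge\epsilon^{2/(1+p^*)}/32.
\]
\end{theorem}
\begin{proof}The proof is in Appendix \ref{app:lower}.\end{proof}

In this model PPO is the iteration $\pi_{k+1}\propto\pi_k\exp\{\eta\hat Q_k\}$, started from the uniform policy.

\begin{corollary}[PPO Attains the Optimal Exponent]\label{cor:sharp}
Fix $\gamma$ and $\cA$ with $p^*\ge3$. As $\epsilon\to0$, PPO with $K=\lceil1/\epsilon\rceil$ and $\eta=K^{-1/2}$ satisfies
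\[
J(\pi^*)-J(\pi_K)=\cO\bigl(\epsilon^{2/(1+p^*)}\log^4(1/\epsilon)\bigr),
\]
uniformly over Markov decision processes and $\epsilon$-accurate critics.
\end{corollary}
\begin{proof}The proof is in Appendix \ref{app:cor}.\end{proof}

For $p^*<3$ the same argument gives the exponent $1/2$, which we do not know to be optimal. Finally, Theorem \ref{thm:main} must contain a term that grows with $\eta K$.

\begin{proposition}[Long Runs Collapse]\label{prop:collapse}
There is an absolute constant $C'$ with the following property. For every $\epsilon\in(0,1)$ and every $\eta$, some Markov decision process with two actions has an $\epsilon$-accurate critic for which PPO satisfies $J(\pi^*)-J(\pi_K)\ge1/2$ whenever $\eta K\ge C'H\epsilon^{-2}\log(2/\epsilon)$.
\end{proposition}
\begin{proof}The proof is in Appendix \ref{app:lower}.\end{proof}

\section{Proof Sketch}\label{sec:sketch}
This section derives Theorem \ref{thm:main} from four lemmas, which are proved in Appendix \ref{app:sketch}. Until the last step we fix a realization of $\pi_0,\dots,\pi_K$. Put
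\[
t_k=\eta k,\qquad U=pH\log(1/\gamma).
\]
Since $\gamma\ge1/2$, we have $p\le U\le p\log4$. Define the surprisal of the optimal action, the gap, and the average gap by
\[
\ell_k(s)=-\log\pi_k(a^*(s)|s),\qquad g_k=V^*-V^{\pi_k},\qquad G_k=\frac1k\sum_{j<k}g_j.
\]
Write $z_k^*(s)=z_k(s,a^*(s))$, and define the accumulated errors
\[
Y_k=\sum_{j<k}y_j,\qquad M_k=\sum_{j<k}\Bigl(y_j+\frac{z_j^*}{j+1}\Bigr).
\]

\begin{lemma}[Surprisal and Gap]\label{lem:regret}
For $1\le j\le k\le K$, the following hold at every state:
\begin{align}
\ell_k+t_kG_k&\le(1-\gamma)U+t_k(\gamma\cP^*G_k+M_k),\label{eq:regret}\\
\ell_k-\ell_j&\le\eta\gamma\textstyle\sum_{i=j}^{k-1}\cP^*g_i+t_kM_k,\label{eq:slow}\\
G_k&\le G_j+Y_k,\qquad g_k\le G_k+Y_k.\label{eq:mono}
\end{align}
\end{lemma}

Let $s_0\sim\rho,s_1,s_2,\dots$ be a trajectory of $\pi^*$. We write $\EE^*$ for its expectation and $\EE^*_n$ for the conditional expectation given $s_0,\dots,s_n$. The probability that $\pi_k$ imitates its first $n$ actions is
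\[
W_{k,n}=\exp\Bigl\{-\sum_{i<n}\ell_k(s_i)\Bigr\}.
\]
Counting only those trajectories of $\pi_k$ that have so far agreed with $\pi^*$, we obtain, for nonnegative $h$ on $\cS$ and on $\cS\times\cA$ respectively,
\begin{equation}\label{eq:change}
\begin{aligned}
\sum_{n\ge0}\gamma^n\EE^*[W_{k,n}\,h(s_n)]&\le H\,\EE_{\nu_k}[h],\\
\sum_{n\ge0}\gamma^n\EE^*[W_{k,n+1}\,h(s_n,a^*(s_n))]&\le H\,\EE_{\sigma_k}[h].
\end{aligned}
\end{equation}
On-policy errors thus transfer to the optimal trajectory wherever $W_{k,n}$ is not too small.

With exact updates, iterating \eqref{eq:regret} shows that the expected discounted surprisal is at most $U$ from every starting state. Because this holds from every state, it implies an exponential moment bound.

\begin{lemma}[Critical Moment]\label{lem:moment}
Let $c_n\ge0$ and $d_n\in[0,U]$ be functions of $(s_0,\dots,s_n)$ such that $d_n=c_n+\gamma\EE^*_n[d_{n+1}]$ for $n<N$. Then
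\[
\EE^*\Bigl[\exp\Bigl\{\frac1p\sum_{i<n}c_i\Bigr\}\Bigr]\le2H\gamma^{-n}\quad\text{for all }n\le N.
\]
\end{lemma}

For comparison, the uniform policy has $W_{0,n}^{-1/p^*}=\gamma^{-n}$. With inexact updates the surprisal may exceed the budget $U$. But \eqref{eq:regret} then shows that the average gap at that state is no larger than the errors, and \eqref{eq:mono} preserves this conclusion at later iterations. So we may stop following $\pi^*$ at that state. We now make this precise.

\vskip4pt
\noindent{\bf Deadlines.} Fix $q>1$, and set
\[
N=\lceil H\log q\rceil,\qquad\delta=\frac1{4N^2U},\qquad w_k=\Bigl(\frac{1+t_k}q\Bigr)^p.
\]
Form a grid of integers that starts with $0$ and $1$, in which each positive point $i$ is followed by $\lceil(1+\delta)i\rceil$. Let $k^-$ be the largest grid point not exceeding $k$. Then $k-k^-\le\delta k^-$, and the number of grid points below $K$ is at most $2+2\delta^{-1}\log K\le8N^2U\log(eK)$.

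We define functions $\tau_n$ and $D_{k,n}$ of $(s_0,\dots,s_n)$ backward in $n$, for $0\le k\le K$. Start from $D_{k,N}=0$. For $n<N$, let
\[
D^\circ_{k,n}=\ell_k(s_n)+\gamma\EE^*_n[D_{k,n+1}].
\]
The \emph{deadline} $\tau_n$ is the least $k<K$ for which one of the following holds, and is $K$ if there is none:
\begin{itemize}
\item[(a)] the surprisal exceeds its budget: $D^\circ_{k,n}>U$;
\item[(b)] the surprisal rises quickly: $\ell_k(s_n)>\ell_{k^-}(s_n)+1/N$;
\item[(c)] the trajectory is poorly covered: $k$ is a grid point and $W_{k,n+1}<w_k$.
\end{itemize}
When $\tau_n<K$, its \emph{type} is the first condition in this list that holds at $k=\tau_n$. Finally, set
\[
D_{k,n}=D^\circ_{k,n}\ind\{k<\tau_n\}\in[0,U],\qquad\bar\tau_n=\min\{K,\tau_0,\dots,\tau_{n-1}\}.
\]
The event $k<\bar\tau_n$ means that at iteration $k$ we still follow the trajectory as far as $s_n$. The next lemma charges errors only on such events. We use the convention $U/0=\infty$.

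\begin{lemma}[Gap Decomposition]\label{lem:decomp}
Let $F_n=\min\{1,U/t_{\tau_n}\}$ if $\tau_n<\bar\tau_n$ and $\tau_n$ has type (c), and let $F_n=0$ otherwise. Then
\begin{align*}
J(\pi^*)-J(\pi_K)&\le\frac U{t_K}+\EE_\rho[Y_K]+\frac eq\\
&\qquad+e\sum_{n<N}\gamma^n\EE^*\bigl[Y_{\bar\tau_n}(s_n)+3NU\,M_{\bar\tau_{n+1}}(s_n)+F_n\bigr].
\end{align*}
\end{lemma}

On the same events the trajectory is covered, whatever the errors are.

\begin{lemma}[Coverage before the Deadlines]\label{lem:cover}
Let $\chi_k=(q/(1+t_k))^{(p-1)/2}$. For $k<K$,
\begin{align}
\gamma^n\EE^*\bigl[W_{k,n}^{-1/p}\,\ind\{k<\bar\tau_n\}\bigr]&\le2H&&(0\le n\le N),\label{eq:cover1}\\
\gamma^n\EE^*\bigl[W_{k,n}^{-1}\,\ind\{k<\bar\tau_n\}\bigr]&\le8H\chi_k^2&&(1\le n\le N).\label{eq:cover2}
\end{align}
\end{lemma}

Inequality \eqref{eq:cover2} takes the place of the density ratio assumption.

\begin{proof}[Proof of Theorem \ref{thm:main}]
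We bound the terms of Lemma \ref{lem:decomp} in turn.

\vskip4pt
\noindent{\bf Errors at the initial state.} Since $\nu_k\ge(1-\gamma)\rho$, Lemma \ref{lem:value} gives $\EE_\rho[y_k]\le5H^{3/2}\eta\zeta_k$. As $\bar\tau_0=K$, the two occurrences of $Y_K(s_0)$ contribute at most $20H^{3/2}\eta\sum_{k<K}\zeta_k$.

\vskip4pt
\noindent{\bf Remaining errors.} By the Cauchy--Schwarz inequality, \eqref{eq:cover2}, and \eqref{eq:change},
\[
\sum_{1\le n<N}\gamma^n\EE^*[y_k(s_n)\ind\{k<\bar\tau_n\}]\le\sqrt{8HN}\,\chi_k\cdot\sqrt H\,\|y_k\|_{\nu_k}\le15H^2\sqrt N\,\chi_k\eta\zeta_k.
\]
The same argument with the weight $W_{k,n+1}$, together with $\gamma^n\le2\gamma^{n+1}$, gives
\[
\sum_{n<N}\gamma^n\EE^*\Bigl[\Bigl(y_k+\frac{z_k^*}{k+1}\Bigr)(s_n)\,\ind\{k<\bar\tau_{n+1}\}\Bigr]\le4H\sqrt N\,\chi_k\Bigl(5H\eta+\frac1{k+1}\Bigr)\zeta_k.
\]
Because $p\ge3$, we have $\chi_k\le q^{(p-1)/2}/(1+t_k)$. Also $\eta/(1+t_k)\le1/(k+1)$. Summing over $k$, these terms contribute at most
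\[
80e\,UH^2N^{3/2}\,q^{(p-1)/2}\sum_{k<K}\frac{\zeta_k}{k+1}.
\]

\noindent{\bf Poorly covered trajectories.} Suppose that $\tau_n=k<\bar\tau_n$ has type (c). Then $k$ is a grid point and (a) fails, so $\ell_k(s_n)\le U$ and hence $W_{k,n}<e^Uw_k$. By Markov's inequality and \eqref{eq:cover1}, this event has probability at most
\[
2H\gamma^{-n}e^{U/p}w_k^{1/p}\le8H\gamma^{-n}(1+t_k)/q.
\]
Moreover, $(1+t_k)\min\{1,U/t_k\}\le2U$. Summing over $n$ and over the grid,
\[
\sum_{n<N}\gamma^n\EE^*[F_n]\le128\,HU^2N^3\log(eK)/q.
\]

Now take $q=\zeta^{-2/(1+p)}$, which is not random. Then $q^{(p-1)/2}\zeta=1/q$ and $N\le H\log(e/\zeta)$. The total bound is affine in $\zeta_0,\dots,\zeta_{K-1}$, so we may average it over the randomness of the policies. Using $U\le2p$ and $\sum_{k<K}1/(k+1)\le\log(eK)$ gives the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal2020} A.~Agarwal, M.~Henaff, S.~Kakade, and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.
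\bibitem[Agarwal et~al.(2021)]{agarwal2021} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22, 2021.
\bibitem[Alfano et~al.(2023)]{alfano2023} C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. \emph{NeurIPS}, 2023.
\bibitem[Cai et~al.(2020)]{cai2020} Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.
\bibitem[Du et~al.(2020)]{du2020} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Even-Dar et~al.(2009)]{evendar2009} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34, 2009.
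\bibitem[Hu et~al.(2022)]{hu2022} Y.~Hu, Z.~Ji, and M.~Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. \emph{ICLR}, 2022.
\bibitem[A.~Huang et~al.(2026)]{huang2026a} A.~Huang, N.~Jiang, S.~Kakade, S.~Malladi, A.~Krishnamurthy, and D.~Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
\bibitem[J.~Huang et~al.(2026)]{huang2026b} J.~Huang, Z.~Zhang, A.~Velasquez, N.~Bastian, and J.~Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069, 2026.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kearns et~al.(1999)]{kearns1999} M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
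\bibitem[Kearns and Singh(2002)]{kearns2002} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.
\bibitem[Khas'minskii(1959)]{khasminskii1959} R.~Z.~Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4, 1959.
\bibitem[Li and Lan(2023)]{li2023} Y.~Li and G.~Lan. Policy mirror descent inherently explores action space. arXiv:2303.04386, 2023.
\bibitem[Liu et~al.(2019)]{liu2019} B.~Liu, Q.~Cai, Z.~Yang, and Z.~Wang. Neural proximal/trust region policy optimization attains globally optimal policy. arXiv:1906.10306, 2019.
\bibitem[Munos and Szepesv\'ari(2008)]{munos2008} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 9, 2008.
\bibitem[Schulman et~al.(2017)]{schulman2017} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, and O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
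\bibitem[Yuan et~al.(2023)]{yuan2023} R.~Yuan, S.~Du, R.~Gower, A.~Lazaric, and L.~Xiao. Linear convergence of natural policy gradient methods with log-linear policies. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:errors} and \ref{lem:value}}\label{app:errors}
Write $\tilde\pi=\tilde\pi_{k+1}$. Since $Q^{\pi_k}\in[0,1]$, we have $\tilde\pi\le e^\eta\pi_k$. By Jensen's inequality and $\eta\le1/4$, every function $h$ on $\cS\times\cA$ satisfies
\begin{equation}\label{eq:tilt}
\|\la\tilde\pi,h\ra\|_{\nu_k}\le e^{1/8}\|h\|_{\sigma_k}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:errors}]
The definitions of the residuals give $\pi_{k+1}\propto\tilde\pi\exp\{\eta\xi_k'+\eta(k+1)\xi_k\}$. Hence
\[
\log\frac{\tilde\pi(a|s)}{\pi_{k+1}(a|s)}\le\eta|\xi_k'(s,a)|+2\eta(k+1)\max_{a'}|\xi_k(s,a')|+\log\bigl\la\tilde\pi(\cdot|s),e^{\eta\xi'_k(s,\cdot)}\bigr\ra.
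\]
As $e^x-1\le(e-1)|x|$ for $|x|\le1$, the last term is at most $(e-1)\eta\la\tilde\pi,|\xi_k'|\ra$. Now take norms, using \eqref{eq:tilt}, the bound $(e-1)e^{1/8}<2$, and $\max_{a'}\xi_k^2\le|\cA|\la\pi_0,\xi_k^2\ra$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
The normalizer $Z=\la\pi_k,e^{\eta Q^{\pi_k}}\ra$ satisfies
\begin{equation}\label{eq:logZ}
\eta V^{\pi_k}\le\log Z=\eta\la\tilde\pi,Q^{\pi_k}\ra-{\rm KL}(\tilde\pi\|\pi_k)\le\eta\la\tilde\pi,Q^{\pi_k}\ra.
\end{equation}
So one application of the Bellman operator of $\tilde\pi$ increases $V^{\pi_k}$. Iterating this monotone operator proves the first claim.

Next, we have
\[
V^{\tilde\pi}-V^{\pi_{k+1}}=\la\tilde\pi-\pi_{k+1},Q^{\pi_{k+1}}\ra+\gamma\cP_{\tilde\pi}(V^{\tilde\pi}-V^{\pi_{k+1}}).
\]
The inequality $1-x\le-\log x$ gives $\tilde\pi-\pi_{k+1}\le\eta\tilde\pi z_k$. Since $Q^{\pi_{k+1}}\in[0,1]$, it follows that $y_k\le\eta\la\tilde\pi,z_k\ra+\gamma\cP_{\tilde\pi}y_k$. From $\gamma\nu_k\cP_{\pi_k}\le\nu_k$ we obtain
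\[
\|\gamma\cP_{\tilde\pi}y_k\|_{\nu_k}^2\le\gamma^2e^\eta\,\EE_{\nu_k}[\cP_{\pi_k}y_k^2]\le\gamma e^\eta\|y_k\|_{\nu_k}^2\le e^{-(1-\gamma)/2}\|y_k\|_{\nu_k}^2.
\]
Together with \eqref{eq:tilt}, this yields $\|y_k\|_{\nu_k}\le e^{1/8}\eta\zeta_k/(1-e^{-(1-\gamma)/4})\le5H\eta\zeta_k$.
\end{proof}

\section{Proofs for Section \ref{sec:sketch}}\label{app:sketch}

\subsection{Proof of Lemma \ref{lem:regret}}
Note that $Q^{\pi_i}(s,a^*(s))=V^*(s)-\gamma\cP^*g_i(s)$. By \eqref{eq:logZ} and Lemma \ref{lem:value}, the logarithm of the normalizer at step $i$ is at most $\eta V^{\tilde\pi_{i+1}}$. Therefore
\begin{equation}\label{eq:onestep}
\ell_{i+1}\le\ell_i+\eta\gamma\cP^*g_i-\eta(V^*-V^{\tilde\pi_{i+1}})+\eta z_i^*.
\end{equation}
We also have $\eta\sum_{i<k}(y_i+z_i^*)\le t_kM_k$. Summing \eqref{eq:onestep} over $j\le i<k$ and using $V^*\ge V^{\tilde\pi_{i+1}}$ gives \eqref{eq:slow}.

For \eqref{eq:regret}, sum \eqref{eq:onestep} over $0\le i<k$ and use instead $V^*-V^{\tilde\pi_{i+1}}\ge g_{i+1}-y_i$. The claim follows because $\sum_{i<k}g_{i+1}\ge kG_k-1$ and, by the assumption on $\pi_0$, $\ell_0+\eta\le p\log(1/\gamma)=(1-\gamma)U$.

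Finally, Lemma \ref{lem:value} gives $g_{i+1}\le g_i+y_i$, so the sequence $g_i-Y_i$ is nonincreasing. Its running averages are then nonincreasing and dominate all later terms. This gives \eqref{eq:mono}, since $0\le Y_i\le Y_k$ for $i\le k$. \qed

\subsection{Proof of Lemma \ref{lem:moment}}
Let $v=p/\gamma-U$. The inequality $\log(1/\gamma)\le(1-\gamma)/\sqrt\gamma$ gives $U\le p/\sqrt\gamma$, and so
\[
v\ge(1-\sqrt\gamma)\,p/\gamma\ge p/(2H\gamma).
\]
We claim that $X_n=\gamma^n\exp\{p^{-1}\sum_{i<n}c_i\}\,(d_n+v)$ is a supermartingale. Put $b=(1-\gamma)U$, so that $e^{b/p}=1/\gamma$ and $\gamma v=p+b-U$. Using $1+x\le e^x$,
\[
\gamma\EE^*_n[d_{n+1}+v]=p\Bigl(1+\frac{b-c_n}p\Bigr)-(U-d_n)\le\frac p\gamma e^{-c_n/p}-(U-d_n).
\]
Since $U-d_n\ge0$ and $c_n\ge0$, the right-hand side is at most $e^{-c_n/p}(d_n+v)$. This proves the claim. Hence $\EE^*[X_n]\le\EE^*[X_0]\le U+v=p/\gamma$. Bounding $d_n+v$ below by $v$ completes the proof. \qed

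\subsection{Proof of Lemma \ref{lem:decomp}}
We define the value $\Lambda_{k,n}$ that has been written off at depth $n$ by iteration $k$. Let $\Lambda_{k,N}=1$. For $n<N$ and $0\le k\le K$, put $j=\min\{k,\tau_n\}$, which is a function of $(s_0,\dots,s_n)$, and
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_{k,n}&=(1+1/N)\gamma\EE^*_n[\Lambda_{j,n+1}]+Y_k(s_n)+3NU\,M_j(s_n)\\
&\qquad+\ind\{\tau_n<k,\ \tau_n\text{ has type (c)}\}\min\{1,U/t_{\tau_n}\}.
\end{aligned}
\end{equation}
By backward induction, $\Lambda_{k,n}$ is nonnegative and nondecreasing in $k$. We claim that
\begin{equation}\label{eq:claim}
G_k(s_n)\le\frac{U-D_{k,n}}{t_k}+\Lambda_{k,n}\qquad(1\le k\le K,\ 0\le n\le N).
\end{equation}
This holds for $n=N$ because $G_k\le1$. Assume that it holds at depth $n+1$, and fix $k\ge1$.

Suppose first that $j=0$, that is, $\tau_n=0$. Condition (a) fails at iteration $0$ since $\ell_0+\gamma U\le U$, and (b) fails trivially. So the type is (c) and $\Lambda_{k,n}\ge1$, which proves \eqref{eq:claim}.

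Now let $j\ge1$, and write $L=\gamma\EE_n^*[\Lambda_{j,n+1}]$. Inserting the induction hypothesis into \eqref{eq:regret} gives
\begin{equation}\label{eq:atj}
G_j(s_n)\le\frac{U-D^\circ_{j,n}}{t_j}+L+M_j(s_n).
\end{equation}
If $k\le\tau_n$, then $j=k$, and \eqref{eq:claim} follows from $D_{k,n}\le D^\circ_{k,n}$. If $k>\tau_n$, then $j=\tau_n$, and $G_k(s_n)\le G_j(s_n)+Y_k(s_n)$ by \eqref{eq:mono}. We show that this is at most $\Lambda_{k,n}$ for each type of deadline.

\vskip4pt
\noindent{\bf Type (a).} The first term on the right of \eqref{eq:atj} is negative, which suffices.

\vskip4pt
\noindent{\bf Type (b).} Here $1\le j^-<j$. For $j^-\le i<j$ we have
\[
g_i(s_{n+1})\le U/t_{j^-}+2\Lambda_{j,n+1}.
\]
This is trivial when $n+1=N$. Otherwise it follows from \eqref{eq:mono}, the induction hypothesis, and $Y_i(s_{n+1})\le\Lambda_{i,n+1}\le\Lambda_{j,n+1}$. Condition (b), inequality \eqref{eq:slow}, and $\eta(j-j^-)\le\delta t_{j^-}$ now give
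\[
1/N<\ell_j(s_n)-\ell_{j^-}(s_n)\le\delta U+t_j\bigl(2\delta L+M_j(s_n)\bigr).
\]
Since $\delta U=1/(4N^2)\le1/(2N)$, we obtain $U/t_j\le L/N+2NU\,M_j(s_n)$. By \eqref{eq:atj},
\[
G_j(s_n)\le(1+1/N)L+3NU\,M_j(s_n).
\]

\noindent{\bf Type (c).} By \eqref{eq:atj} and $G_j\le1$, we have $G_j(s_n)\le\min\{1,U/t_j\}+L+M_j(s_n)$.

\vskip4pt
This proves \eqref{eq:claim}. Taking $n=0$ and $k=K$, and using \eqref{eq:mono} once more,
\[
J(\pi^*)-J(\pi_K)=\EE_\rho[g_K]\le U/t_K+\EE_\rho[Y_K]+\EE^*[\Lambda_{K,0}].
\]
We have $\bar\tau_0=K$ and $\min\{\bar\tau_n,\tau_n\}=\bar\tau_{n+1}$, and both $\bar\tau_n$ and $\bar\tau_{n+1}$ are determined by $(s_0,\dots,s_n)$. So we may unroll \eqref{eq:Lambda} along $k=\bar\tau_n$. The lemma follows from $(1+1/N)^N\le e$ and $\gamma^N\le1/q$. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
Fix $k$, and set $c_n=\ell_k(s_n)\ind\{k<\bar\tau_{n+1}\}$ and $d_n=D_{k,n}\ind\{k<\bar\tau_n\}$. For $n<N$ we have $d_n=D^\circ_{k,n}\ind\{k<\bar\tau_{n+1}\}$, and this indicator is determined by $(s_0,\dots,s_n)$. Hence $d_n=c_n+\gamma\EE_n^*[d_{n+1}]$. On the event $k<\bar\tau_n$ we have $\sum_{i<n}c_i=-\log W_{k,n}$, so Lemma \ref{lem:moment} gives \eqref{eq:cover1}.

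Let $n\ge1$ and $k<\bar\tau_n$. Then (b) fails at iteration $k$ at every depth below $n$, and (c) fails at iteration $k^-$ at depth $n-1$. Since $\delta p\le1/4$,
\[
W_{k,n}\ge e^{-1}W_{k^-,n}\ge e^{-1}w_{k^-}\ge e^{-1}(1+\delta)^{-p}w_k\ge w_k/4.
\]
Thus $W_{k,n}^{-1}\le(4/w_k)^{1-1/p}\,W_{k,n}^{-1/p}\le4\chi_k^2\,W_{k,n}^{-1/p}$, and \eqref{eq:cover2} follows from \eqref{eq:cover1}. \qed

\section{Proofs of Corollaries \ref{cor:neural} and \ref{cor:sharp}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:neural}]
The network is $1$-Lipschitz in $\alpha$. By the projection and (A1), both $\hat Q_k$ and $Q^{\pi_k}$ are within $R$ of $u_{\alpha(0)}$ everywhere, so $|\xi_k'|\le2R$. For large $K$ we have $\eta\le\min\{(1-\gamma)/2,1/(2R)\}$ and $T\ge64H^2$, and $p$ is admissible in Theorem \ref{thm:main}.

With the stated $T$ and $m$, the right-hand side of \eqref{eq:liu} is $\cO(\sqrt{\lambda/|\cA|}\,K^{-(p+5)/4})$. By \eqref{eq:dom} and Lemma \ref{lem:errors}, we may take $\zeta$ to be a constant multiple of $K^{-(p+1)/4}$. Then $\zeta^{2/(1+p)}=\cO(K^{-1/2})$, and $\eta K\zeta=\cO(K^{-1/2})$ because $p\ge3$. Theorem \ref{thm:main} gives the result.
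\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Here $\xi_k=0$ and $|\xi_k'|\le1$, so Lemma \ref{lem:errors} allows $\zeta=3\epsilon$. For small $\epsilon$, apply Theorem \ref{thm:main} with $p=p^*+\eta/\log(1/\gamma)$. Its first two terms are $\cO(\sqrt\epsilon)$, which suffices since $2/(1+p^*)\le1/2$. For the third term, $(p-p^*)\log(1/\epsilon)\to0$, and hence $\epsilon^{2/(1+p)}=\cO(\epsilon^{2/(1+p^*)})$.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:collapse}}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n$ be the least integer with $n\ge2$ and $4(\gamma/|\cA|)^n\le\epsilon^2$. Since $\gamma/|\cA|=\gamma^{1+p^*}$ and $p^*\ge1$,
\begin{equation}\label{eq:depth}
\gamma^n\ge\gamma^2(\epsilon/2)^{2/(1+p^*)}\ge\epsilon^{2/(1+p^*)}/8.
\end{equation}
Let $I=2(K+1)|\cA|^n$. The states are a sink and the pairs $(i,h)$ with $1\le i\le I$ and $0\le h\le n$, and $\rho$ is uniform on the states $(i,0)$. Each $(i,h)$ with $h<n$ has one secret action, which leads to $(i,h+1)$. The other actions lead to the sink. The sink and the states $(i,n)$ are absorbing. The reward is $1$ at the states $(i,n)$ and $0$ elsewhere. We draw the secret actions independently and uniformly.

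For a policy $\pi$, let $u_i$ be its probability of reaching $(i,n)$ from $(i,0)$, and let $\bar u$ be the average of the $u_i$. Then $J(\pi)=\gamma^n\bar u$ and $J(\pi^*)=\gamma^n$. The secret action at $(i,h)$ contributes at most $(1-\gamma)\gamma^h\gamma^{2(n-h)}u_i/I$ to $\|Q^\pi\|^2_{\sigma_\pi}$, the state $(i,n)$ contributes $\gamma^nu_i/I$, and $Q^\pi$ vanishes elsewhere. Therefore
\[
\|Q^\pi\|^2_{\sigma_\pi}\le2\gamma^n\bar u.
\]
In particular, $\hat Q=0$ is a valid answer whenever $\bar u\le2|\cA|^{-n}$. Let the critic answer $0$ whenever this is valid, and $Q^\pi$ otherwise.

Consider the $K$ queries and the output that the algorithm would produce if every answer were $0$. These $K+1$ policies are independent of the secrets. Conditionally on any one of them, the $u_i$ are independent, lie in $[0,1]$, and have mean $|\cA|^{-n}$. By Chebyshev's inequality, $\bar u>2|\cA|^{-n}$ has probability at most $|\cA|^n/I$. So with probability at least $1/2$, all $K+1$ policies have $\bar u\le2|\cA|^{-n}\le1/2$. On this event the actual run receives only zeros, and its output has gap at least $\gamma^n/2$. Hence some fixed choice of secrets has expected gap at least $\gamma^n/4$, and \eqref{eq:depth} completes the proof.
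\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
Take $I=\lceil2/\epsilon^2\rceil$ states with $\rho$ uniform, actions $\{0,1\}$, reward $r(s,a)=a$, and $\cP(\cdot|s,a)=\rho$. Then $\nu_k=\rho$, and an exact step raises the log-odds of action $1$ by $\eta/H$ at every state. The critic can \emph{reverse} a state by swapping its two action values. It can \emph{hold} a state by reporting the value of the likelier action for both actions.

Let $j_0=\lceil H\log(I)/\eta\rceil$. The critic is exact for $j_0$ steps, after which all log-odds are at least $\log I$. It then goes through the states in turn, reversing each for $2j_0$ steps while holding the others. Afterwards it holds all states. The reversed state contributes at most $1/I$ to the squared error. So do the held states together, because each gives its less likely action probability at most $1/I$. The critic is therefore $\epsilon$-accurate.

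From step $(2I+1)j_0$ onward, every state plays action $0$ with probability at least $1/2$, so the gap is at least $1/2$. It remains to note that $\eta(2I+1)j_0=\cO(H\epsilon^{-2}\log(2/\epsilon))$.
\end{proof}

\end{document}
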